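\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,times,fullpage}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\hr}{\hat r}
\newcommand{\bs}{\bar\sigma}
\newcommand{\bR}{\bar R}
\newcommand{\tO}{\tilde O}
\newcommand{\ALG}{AuditedNormalHedge}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Tracking the Best Expert with Few Labels: Audited NormalHedge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how much feedback is needed to track the best expert on easy data while keeping a worst-case guarantee.
Our algorithm has expected $K$-shifting regret $O(\sqrt{KT\ln(NT)})$ on every loss sequence fixed in advance, for all $K$ at once.
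If the losses are stochastic and the best expert changes fewer than $S$ times, always leading by $\Delta$, then it requests only $\tO(\sqrt{ST}/\Delta)$ labels.
It knows none of $K$, $S$ and $\Delta$.
Earlier selective samplers with full-information regret compete only with a fixed expert.
The algorithm combines the AdaNormalHedge potential \citep{LS15}, which is unaffected by errors in the negative part of the regret, with random audits that decide when to create new sleeping experts.
We prove a matching lower bound and find the whole trade-off: regret $\rho$ on the easy data costs $\tilde\Theta(ST/(\rho\Delta))$ labels for $S/\Delta\le\rho\le\sqrt{ST}$.
In contrast, a guarantee on every interval, or against an adversary who watches the queries, costs $\tilde\Omega(T)$ labels even on i.i.d.\ data.
\end{abstract}

\section{Introduction}

In prediction with expert advice, a player spreads its weight over $N$ experts on each of $T$ rounds and pays the weighted average of their losses.
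In a changing environment the standard benchmark is the $K$-shifting regret of \citet{HW98}, in which the competitor cuts time into $K$ intervals and follows one expert on each.
Regret $O(\sqrt{KT\ln(NT)})$ is achievable without knowing $K$.
\citet{WK14} asked whether such a guarantee can be combined with much smaller regret on easy data, meaning stochastic losses with a clear best expert that changes only occasionally.
\citet{LS15} showed that it can, using AdaNormalHedge.TV.
Their player sees every loss on every round.

Feedback is often the expensive part of learning, because the losses are unknown until someone labels the example.
In the worst case, regret of order $\sqrt T$ requires a linear number of labels \citep{CLS05}.
On easy data it does not.
\citet{Ka21} and \citet{CHE23} keep the worst-case regret $O(\sqrt{T\ln N})$ while using about $\sqrt T$ labels when one expert is best in expectation throughout.
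Their regret bounds, however, concern a fixed competitor, and these label bounds concern a fixed best expert.
This leaves the following question.

\begin{quote}
\emph{A player must have near-optimal shifting regret on every sequence. How many labels does it need on easy data whose best expert changes?}
\end{quote}

We know of no earlier bound that is sublinear in $T$, and there are two reasons to doubt that one exists.
When $K$ is large, the competitor profits from short episodes that a player who rarely looks will miss.
When $K$ is small, the player has very little regret to spend.
For $K=1$ it has about $\sqrt T$ in total, however many times it is late in noticing a change.

We show that the answer is $\tilde\Theta(\min\{T,\sqrt{ST}/\Delta\})$, where the best expert leads by $\Delta$ and changes fewer than $S$ times.
Our algorithm, {\ALG} (Section~\ref{sec:alg}), has two properties.
\begin{enumerate}
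\item On every sequence, and for all $K$ simultaneously, its expected shifting regret is within a constant factor of the worst-case bound of AdaNormalHedge.TV.
\item On easy data it uses $\tO(\sqrt{ST}/\Delta)$ labels without knowing $S$ or $\Delta$.
More generally, if each query is charged the gap at that moment, the total charge is $\tO(\sqrt{ST})$.
The same holds for each expert separately, so the algorithm also saves work when every expert's loss must be bought individually.
\end{enumerate}

The construction starts from the potential of AdaNormalHedge.
It keeps a separate account for each expert, accepts new experts at any time, and is constant wherever the regret is negative.
So we can replace a sufficiently negative regret by a very noisy unbiased estimate, and the variance of that estimate never enters the regret bound.
What remains expensive is the creation of new sleeping experts, since they start at zero regret.
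AdaNormalHedge.TV creates them on every round.
We create them only when random audits have found every expert to be beaten somewhere.

In Section~\ref{sec:trade} we prove that the label bound is optimal up to logarithmic factors.
We also show how extra labels buy smaller regret on easy data, at the optimal rate, all the way down to the full-information value $\tO(S/\Delta)$.
In Section~\ref{sec:limits} we show that two natural strengthenings of the worst-case guarantee each force an almost linear number of labels.

\paragraph{Related work.}
Label-efficient prediction goes back to \citet{HP97}.
We use importance weighting as in \citet{CLS05}.
The closest results are those of \citet{Ka21} and \citet{CHE23}; the idea of bounding queries by regret divided by the gap appears in the former.
\citet{HSZ19} study online active learning on i.i.d.\ data, and \citet{CLMZ21} study regression with shifting input domains.
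Buying the experts' losses individually is the limited advice model of \citet{SBCA14}.

Our audits borrow from non-stationary bandits.
Random re-exploration at many time scales is due to \citet{AGO19} and \citet{CLLW19}.
From \citet{SK22} we take the particular schedule, the rule of ending an epoch when every action has been beaten, the comparison with the last unbeaten action, and the notion of a significant shift.
Their regret bound depends on how often the \emph{environment} shifts, which on an individual sequence can far exceed the competitor's $K$.
Each audit is an elimination race in the style of \citet{EMM06}.
Skipping observations while a statistic is negative is also used in change detection \citep{BV13}.

\section{The Expert Problem with Costly Feedback and AdaNormalHedge}\label{sec:setup}

There are $N\ge2$ experts and a known horizon $T$.
The loss vectors $\ell_1,\dots,\ell_T\in[0,1]^N$ are fixed before play starts.
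On round $t$ the player chooses a distribution $p_t$ over the experts and a set $O_t\subseteq[N]$, possibly at random.
It pays $p_t\cdot\ell_t$ and sees only the losses $\ell_{t,i}$ with $i\in O_t$.
We count
\[
Q=\sum_{t=1}^T\1\{O_t\ne\emptyset\}\quad\text{labels}\qquad\text{and}\qquad M=\sum_{t=1}^T|O_t|\quad\text{evaluations}.
\]
The first count is the relevant one when a single label reveals all the losses.
Let $r_{t,i}=p_t\cdot\ell_t-\ell_{t,i}$.
For an interval $I$, put $R_{I,i}=\sum_{t\in I}r_{t,i}$ and $L_{I,i}=\sum_{t\in I}\ell_{t,i}$.
A \emph{competitor} is a partition of $[T]$ into intervals $I_1,\dots,I_K$ together with experts $i_1,\dots,i_K$.
The shifting regret $R_{K\text{-Shift}}$ is the maximum of $\sum_kR_{I_k,i_k}$ over competitors with at most $K$ intervals.

A \emph{stream} is a random loss sequence that is independent of the player's coins.
Its gaps are
\[
\Delta_{t,i}=\E[\ell_{t,i}\mid\ell_1,\dots,\ell_{t-1}]-\min_j\E[\ell_{t,j}\mid\ell_1,\dots,\ell_{t-1}],
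\]
and $\Delta_t$ denotes the second smallest of $\Delta_{t,1},\dots,\Delta_{t,N}$.
The player's pseudo-regret is $\bR=\E\sum_te_t$, where $e_t=\sum_ip_{t,i}\Delta_{t,i}$.
An \emph{$(S,\Delta)$-stream} is one for which there is a fixed competitor $(J_s,i_s)_s$ with at most $S$ intervals such that, almost surely, $\Delta_{t,i}\ge\Delta>0$ for all $t\in J_s$ and $i\ne i_s$.

AdaNormalHedge, a descendant of NormalHedge \citep{CFH09}, is built from
\[
\Phi(R,C)=\exp\Big(\frac{[R]_+^2}{3C}\Big),\qquad w(R,C)=\tfrac12\big(\Phi(R+1,C+1)-\Phi(R-1,C+1)\big),
\]
with $\Phi(0,0)=1$.
An expert has weight $w(R,C)$, where $R$ is the sum of its instantaneous regrets and $C$ is the sum of their magnitudes.
We use Lemma~1 of \citet{LS15}: for $R\in\mathbb R$, $C\ge0$ and $|r|\le1$,
\begin{equation}\label{eq:LS}
\Phi(R+r,C+|r|)\le\Phi(R,C)+w(R,C)\,r+\frac{3|r|}{2(C+1)}.
\end{equation}
Note that $\Phi(R,C)=1$ for $R\le0$ and $w(R,C)=0$ for $R\le-1$.

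\paragraph{Notation.}
Intervals are sets of consecutive integers, $[N]=\{1,\dots,N\}$, and $[x]_+=\max\{x,0\}$.
For a vector $x$ and a set $J$ of indices, $x(J)=\sum_{t\in J}x_t$.
Throughout,
\[
\Lambda=3\ln(2NT).
\]
Thus $\Lambda>4$ and $1+\sqrt{2\Lambda}\le2\sqrt\Lambda\le\Lambda$.
The symbols $\tO$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\Lambda$.
We have not optimized constants.

\section{A New Algorithm: \ALG}\label{sec:alg}

Algorithm~\ref{alg:main} runs in epochs and has two parts.

The \emph{forecaster} runs AdaNormalHedge on copies of the experts.
Each epoch adds one copy of every expert, and old copies are never discarded.
The regret to an expert is recorded exactly unless all its copies have very negative accounts.
In that case it is sampled, at a rate that falls as the accounts fall.

The \emph{auditor} decides when an epoch ends.
At random times it opens an audit with a random budget of rounds.
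An audit watches a set of experts, called its \emph{field}.
It \emph{marks} an expert that is significantly beaten on some interval, and it stops watching an expert that falls behind by a much wider margin.
The epoch ends when every expert is marked.
The auditor uses only its own observations.

The set $O_t$ is the union of everything the two parts observe on round $t$.
The cap $\bs$ is used only for the trade-off in Section~\ref{sec:trade}.
With the default $\bs=\infty$ there is nothing to tune.

\begin{algorithm}[t]
\caption{\ALG}\label{alg:main}
\begin{algorithmic}
\STATE {\bf Input:} horizon $T$ and an optional cap $\bs\ge1$ (default $\infty$).
\FOR{$t=1$ {\bf to} $T$}
\IF{$t=1$ or all experts are marked}
\STATE Start an epoch: set $a=t$, close all audits and erase all marks.
\STATE For each $i$, create a copy $(a,i)$ with $U_{a,i}=C_{a,i}=0$.
\ENDIF
\STATE Set $\sigma_t=\min\{\sqrt{t-a+1},\bs\}$. Draw $\xi_t,\zeta_t$ independently and uniformly from $(0,1]$.
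\STATE {\bf Forecaster} (sums and maxima over $\tau$ range over the existing copies):
\STATE \quad Set $W_{t,i}=\max_\tau U_{\tau,i}$, \ $z_{t,i}=\exp(1+W_{t,i}/\sigma_t)$, \ $q_{t,i}=\min\{1,\ \Lambda/\sigma_t+z_{t,i}\}$.
\STATE \quad Predict $p_{t,i}\propto\sum_\tau w(U_{\tau,i},C_{\tau,i})$. If all weights vanish, follow an expert maximizing $W_{t,i}$.
\STATE \quad Set $F_t=\{i:\xi_t\le q_{t,i}\}$. If $|F_t|\ge2$, observe the experts in $F_t$.
\STATE \quad Set $\hr_{t,i}=r_{t,i}\1\{i\in F_t\}/q_{t,i}$. Add $\hr_{t,i}$ to every $U_{\tau,i}$ and $\min\{1,|\hr_{t,i}|\}$ to every $C_{\tau,i}$.
\STATE {\bf Auditor:}
\STATE \quad Set $m_t=\min\{T,\lfloor\Lambda^2/(\sigma_t\zeta_t)^2\rfloor\}$. If $m_t\ge1$, open an audit with field $[N]$.
\FOR{each open audit, opened on round $\tau$}
\STATE Observe its field. In the next two lines, $i$ and $j$ range over this field.
\STATE Mark each $j$ with $L_{[s,t],j}-L_{[s,t],i}>2\sqrt{\Lambda(t-s+1)}$ for some $i$ and some $s\in[\tau,t]$.
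\STATE Remove each $j$ with $L_{[\tau,t],j}-L_{[\tau,t],i}>20\Lambda\sqrt{t-\tau+1}$ for some $i$.
\STATE Close the audit if it has run for $m_\tau$ rounds or only one expert remains.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The estimates $\hr_{t,i}$ can be computed from the observations.
An expert with positive weight has $W_{t,i}>-1$ and hence $q_{t,i}=1$.
So $p_t$ is always supported on experts with maximal $q_{t,i}$, and a nonempty $F_t$ contains that support.
If $F_t=\{i\}$, then $r_{t,i}=0$ and no observation is needed.

\begin{theorem}\label{thm:regret}
For every cap $\bs$, every loss sequence and every competitor $(I_k,i_k)_{k\le K}$, {\ALG} satisfies
\[
\E\sum_{k=1}^KR_{I_k,i_k}\le63\sum_{k=1}^K\sqrt{\Lambda|I_k|}.
\]
In particular, $\E R_{K\text{\rm-Shift}}\le63\sqrt{\Lambda KT}$ for all $K$.
\end{theorem}

The second claim follows from the first because the best competitor does not depend on the player's coins.
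Up to a constant, the first bound is what AdaNormalHedge.TV guarantees in the worst case with all $T$ labels.
(With full information the factor $\sqrt{\ln T}$ can be removed; see \citealp{PHMH24}.)

The theorem also covers time-varying distributions $u_1,\dots,u_T$.
Couple consecutive distributions maximally to obtain a random sequence of experts with these marginals.
Its expected number of intervals is $V=1+\frac12\sum_{t\ge2}\|u_t-u_{t-1}\|_1$.
Jensen's inequality then gives $\E\sum_tu_t\cdot r_t\le63\sqrt{\Lambda VT}$.

We state the feedback bound under an assumption that allows ties, drifting gaps and insignificant changes of the best expert.

\begin{theorem}\label{thm:labels}
Consider a stream and a fixed competitor $(J_s,i_s)_{s\le S}$ such that, almost surely,
\begin{equation}\label{eq:phase}
\sum_{t\in J}\Delta_{t,i_s}\le\sqrt{|J|}\qquad\text{for every $s$ and every interval $J\subseteq J_s$.}
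\end{equation}
Let $H=\sum_s\sqrt{|J_s|}+T/\bs$. Then {\ALG} satisfies
\[
\E\sum_{t=1}^T\Delta_t\1\{O_t\ne\emptyset\}=O(\Lambda^3H)
\qquad\text{and}\qquad
\E\sum_{t=1}^T\Delta_{t,i}\1\{i\in O_t\}=O(\Lambda^3H)\quad\text{for every }i.
\]
\end{theorem}

We give three consequences for $\bs=\infty$, in which case $H\le\sqrt{ST}$.
First, on every $(S,\Delta)$-stream,
\begin{equation}\label{eq:main}
\E Q=O\big(\Lambda^3\sqrt{ST}/\Delta\big).
\end{equation}

Second, suppose in addition that expert $i$ has gap at least $\delta_i$ whenever it is not the best.
The set $O_t$ is never a singleton, so at least half of its members are suboptimal.
Therefore $\E M=\tO(\sqrt{ST}\sum_i1/\delta_i)$, where an expert that is always best is left out of the sum.
For large $T$ this is less than one evaluation per round.
With a fixed budget per round, regret $\tO(\sqrt T)$ requires $\tilde\Omega(N)$ evaluations on each round \citep{SBCA14}.

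Third, no uniform gap is needed.
For every $\epsilon>0$ we have $\E Q\le\E|\{t:\Delta_t<\epsilon\}|+O(\Lambda^3\sqrt{ST}/\epsilon)$.

\paragraph{Comparison to previous work.}
Table~\ref{tab:compare} summarizes the bounds.
For $S=1$, Eq.~\eqref{eq:main} matches the label bound of \citet{Ka21} up to logarithmic factors, and the regret guarantee now covers every shifting competitor.
One could try to combine their query rule with fixed share, but the learning rate would tie the guarantee to a single value of $K$.
In our results $K$ and $S$ are unrelated and both are unknown.

\begin{table}[t]
\caption{Algorithms with near-optimal worst-case regret. The first two rows are stated for binary classification.}\label{tab:compare}
\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Algorithm & Worst-case regret & Labels on $(S,\Delta)$-streams\\\hline
\citet{Ka21} & $\sqrt{T\ln N}$, $K=1$ & $O(\sqrt{T\ln N}/\Delta)$, i.i.d.\ only\\\hline
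\citet{CHE23} & $\sqrt{T\ln N}$, $K=1$ & $\tO(\sqrt T/\Delta^2)$, $S=1$ only\\\hline
AdaNormalHedge.TV & $\sqrt{KT\ln(NT)}$, all $K$ & $T$\\\hline
{\ALG} (this work) & $\sqrt{KT\ln(NT)}$, all $K$ & $\tO(\sqrt{ST}/\Delta)$\\\hline
Lower bound (this work) & $\tO(\sqrt{KT})$, all $K$ & $\tilde\Omega(\min\{T,\sqrt{ST}/\Delta\})$\\\hline
\end{tabular}
\end{center}
\end{table}

\paragraph{Proof sketch of Theorems~\ref{thm:regret} and~\ref{thm:labels}.}
A sampled update never leaves the flat part of $\Phi$.
Hence the forecaster has the full-information bound, in expectation, on every interval that starts with an epoch.
This handles the epochs in which the competitor does not switch, however many there are.
In the other epochs we compare the forecaster with the last unmarked expert, and that expert with the competitor.
A deterministic lemma shows that if the competitor gains much on this expert, then many choices of starting time and budget would have produced an audit that marks it.
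The wide margin for removal ensures that these audits do not stop too early.

On easy data there are at most $S$ epochs with high probability.
An expert that the forecaster observes often has an account that is not very negative.
This account decreases at the rate of the expert's gap and is replenished only by the player's own regret and by new epochs.
A second potential, a smoothed sum of the two largest accounts, turns this into a bound on the labels with no factor of $N$.
The complete proofs are in Appendices~\ref{app:regret} and~\ref{app:labels}.

\section{Trading Labels for Regret}\label{sec:trade}

With full information, the pseudo-regret on an $(S,\Delta)$-stream can be $\tO(S/\Delta)$.
A finite cap $\bs$ moves our algorithm toward this value by making audits more frequent.
Here it matters that the accounts $C_{\tau,i}$ add up magnitudes of regrets, and so stop growing while the player follows expert $i$.

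\begin{theorem}\label{thm:fast}
On every $(S,\Delta)$-stream, {\ALG} with cap $\bs$ satisfies
\[
\bR=O\Big(S\bs\sqrt\Lambda+\frac{S\Lambda}{\Delta}\Big)\qquad\text{and}\qquad\E Q=O\Big(\frac{\Lambda^3}{\Delta}\Big(\sqrt{ST}+\frac T{\bs}\Big)\Big).
\]
\end{theorem}

For $S/\Delta\le\rho\le\sqrt{ST}$, the cap $\bs=\rho/S$ gives pseudo-regret $\tO(\rho)$ with $\tO(ST/(\rho\Delta))$ labels.
Theorem~\ref{thm:regret} continues to hold.
Up to logarithmic factors this rate is the best possible, even for a player that has no worst-case guarantee and knows $S$ and $\Delta$.

\begin{theorem}\label{thm:lower}
Let $S\ge3$, $0<\Delta\le1/4$ and $S\le\rho\le\Delta T/11$.
Suppose that a player has $\bR\le\rho$ on every $(S,\Delta)$-stream.
Then on some $(S,\Delta)$-stream,
\[
\E M\ge\frac{(N-1)ST}{2688\,\rho\Delta}\qquad\text{and}\qquad\E Q\ge\frac{ST}{5376\,\rho\Delta}.
\]
For $S=3$, this stream can be taken to be i.i.d.
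\end{theorem}

Suppose that a player has $\E R_{K\text{-Shift}}\le\alpha\sqrt{KT}$ on all sequences, with $\alpha\ge1$.
Then it has $\bR\le\alpha\sqrt{ST}$ on $(S,\Delta)$-streams.
Put $\Delta_0=11\alpha\sqrt{S/T}$ and assume $\Delta_0\le1/4$.
For $\Delta_0\le\Delta\le1/4$ the player needs $\Omega(\sqrt{ST}/(\alpha\Delta))$ labels.
For smaller $\Delta$ it needs $\Omega(T/\alpha^2)$, since an $(S,\Delta_0)$-stream is also an $(S,\Delta)$-stream.
The last sentence of the theorem extends these bounds to $S=1$ and $S=2$, with different constants.
So Eq.~\eqref{eq:main} has the right dependence on each of $S$, $T$ and $\Delta$.
The exact power of the logarithm remains open.

\section{Adaptive Regret and Adaptive Adversaries}\label{sec:limits}

With full information, shifting regret is usually obtained by adding up bounds that hold on every interval.
These bounds also hold against an adversary who reacts to the player.
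Theorem~\ref{thm:regret} offers neither property, and no player with few labels can.

\begin{theorem}\label{thm:limits}
Let $N=2$ and $\alpha\ge1$.
Consider the $(1,\frac12)$-stream $\ell_t=(y_t,1-y_t)$, where the $y_t$ are independent Bernoulli$(1/4)$ variables.
\begin{enumerate}
\item If a player has $\E R_{I,i}\le\alpha\sqrt{|I|}$ for every sequence, interval $I$ and expert $i$, then on this stream $\E Q\ge\frac12\lfloor T/\lceil36\alpha^2\rceil\rfloor$.
\item If a player has $\E R_{K\text{\rm-Shift}}\le\alpha\sqrt{KT}$ for all $K$ against every adversary that sees $O_1,\dots,O_{t-1}$ before choosing $\ell_t$, then on this stream $\E Q\ge\frac18\lfloor T/(64\alpha^2)\rfloor$.
\end{enumerate}
\end{theorem}

Related obstructions under bandit feedback were found by \citet{DGS15} and \citet{MZ21}.
Together, Theorems~\ref{thm:labels}, \ref{thm:lower} and~\ref{thm:limits} separate two goals that a single algorithm attains under full information.
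On i.i.d.\ data with a constant gap, near-optimal shifting regret costs $\tilde\Theta(\sqrt T)$ labels, whereas near-optimal regret on every interval costs $\tilde\Theta(T)$.

\appendix

\section{Complete proof of Theorem~\ref{thm:regret}}\label{app:regret}

Let $\G$ be the $\sigma$-field generated by all the losses and all the $\zeta_t$.
The \emph{survivor} $j_E$ of an epoch $E$ is the expert of smallest index that is unmarked at the start of the last round of $E$.
It exists, since otherwise $E$ would have ended earlier.
The epochs and their survivors are $\G$-measurable.
An expert that is removed from a field is also marked, because $20\Lambda\ge2\sqrt\Lambda$.
Hence $j_E$ belongs to every field observed during $E$.

We need three lemmas. The first says that sampling costs the forecaster nothing.

\begin{lemma}\label{lem:forecaster}
Let the interval $I$ and the expert $i$ be $\G$-measurable, and suppose that $I$ starts on the first round of an epoch. Then
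\[
\E[R_{I,i}\mid\G]\le\sqrt{3\Lambda\,\E\Big[\sum_{t\in I}|r_{t,i}|\ \Big|\ \G\Big]}\le\sqrt{3\Lambda|I|}.
\]
\end{lemma}
\begin{proof}
Suppose that round $t$ changes the accounts of a copy of expert $j$ from $(U,C)$ to $(U',C')$. We claim that
\begin{equation}\label{eq:step}
\Phi(U',C')\le\Phi(U,C)+w(U,C)\,r_{t,j}+\tfrac32.
\end{equation}
If $q_{t,j}=1$, then $\hr_{t,j}=r_{t,j}$ and this follows from Eq.~\eqref{eq:LS}.
If $q_{t,j}<1$, then $U\le W_{t,j}<-\sigma_t\le-1$ and $|\hr_{t,j}|\le\sigma_t/\Lambda$.
So $w(U,C)=0$, both potentials equal $1$, and the claim holds again.

Sum Eq.~\eqref{eq:step} over the copies.
The terms $w(U,C)r_{t,j}$ add up to zero by the choice of $p_t$.
There are at most $NT$ copies, each created with potential $1$.
So the total potential never exceeds $NT(1+3T/2)\le e^\Lambda$, and every copy satisfies $U\le\sqrt{3\Lambda C}$ at all times.
For the copy of $i$ created at the start of $I$, this gives
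\[
\sum_{t\in I}\hr_{t,i}\le\sqrt{3\Lambda\sum_{t\in I}|\hr_{t,i}|}.
\]
Given $\G$ and $\xi_1,\dots,\xi_{t-1}$, the variables $\hr_{t,i}$ and $|\hr_{t,i}|$ have means $r_{t,i}$ and $|r_{t,i}|$.
Jensen's inequality finishes the proof.
\end{proof}

The second lemma is deterministic.
It finds many starting times from which an audit both lasts long enough and sees a significant difference.

\begin{lemma}\label{lem:blocks}
Let $I\subseteq[T]$ be an interval and let $x_t\in[-1,1]$ for $t\in I$.
There is a family of disjoint intervals $P\subseteq I$, called blocks, such that
\begin{equation}\label{eq:blocks}
x(I)\le4\sqrt{\Lambda|I|}+4.5\sum_P\sqrt{\Lambda|P|}.
\end{equation}
Moreover, each block $P$, with last round $b$, contains at least $|P|/8$ rounds $\tau$, called good starts, for which
\begin{enumerate}
\item[(a)] $x([s,b])>2\sqrt{\Lambda(b-s+1)}$ for some $s\in[\tau,b]$, and
\item[(b)] $x([\tau,t])\ge-19\Lambda\sqrt{t-\tau+1}$ for all $t\in[\tau,b]$.
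\end{enumerate}
\end{lemma}
\begin{proof}
Scan $I$ from left to right.
End the current piece as soon as it contains an interval $J$ with $x(J)>4\sqrt{\Lambda|J|}$.
The unfinished piece at the end, if there is one, has sum at most $4\sqrt{\Lambda|I|}$.
Every interval $J$ inside a finished piece satisfies
\begin{equation}\label{eq:up}
x(J)\le4\sqrt{\Lambda(|J|-1)}+1\le4.5\sqrt{\Lambda|J|}.
\end{equation}
Let the blocks be the finished pieces with positive sum. Then Eq.~\eqref{eq:blocks} holds.

Fix a block $P$, and let $J=[s,b]$ be an interval that ended it.
Property (a) holds for every $\tau\in P$ with $\tau\le s$.
It also holds for $s<\tau\le s+\lfloor|J|/4\rfloor$.
Indeed, $[s,\tau-1]$ did not end the piece, so
\[
x([\tau,b])=x(J)-x([s,\tau-1])>4\sqrt{\Lambda|J|}-4\sqrt{\Lambda|J|/4}=2\sqrt{\Lambda|J|}.
\]
Thus at least $|P|-|J|+\lfloor|J|/4\rfloor+1\ge|P|/4$ rounds satisfy (a).

It remains to show that at most $|P|/8$ rounds violate (b).
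For $m\in\{1,2,4,\dots,2^{\lceil\log_2T\rceil}\}$, call $\tau$ \emph{$m$-bad} if it violates (b) on an interval whose length is in $(m/2,m]$.
Pick $m$-bad rounds greedily from the left, skipping $m-1$ rounds after each pick.
If there are $k$ picks, then there are at most $km$ rounds that are $m$-bad.
The $k$ violating intervals are disjoint, and their complement in $P$ consists of at most $k+1$ intervals.
For $k\ge1$, Eq.~\eqref{eq:up} and the Cauchy--Schwarz inequality give
\[
0<x(P)\le-19\Lambda k\sqrt{m/2}+4.5\sqrt{2k\Lambda|P|}.
\]
Hence $km\le81|P|/(361\Lambda)\le|P|/(4\Lambda)$.
There are at most $\log_2T+2\le\Lambda/2$ values of $m$, which proves the claim.
\end{proof}

The third lemma says that survivors are nearly as good as any given competitor.

\begin{lemma}\label{lem:auditor}
Fix the losses and a competitor $(I_k,i_k)_k$, and let $i(t)=i_k$ for $t\in I_k$.
With probability at least $1-1/T$ over the $\zeta_t$, every epoch $E$ satisfies
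\[
\sum_{t\in E}(\ell_{t,j_E}-\ell_{t,i(t)})\le4\sum_{k:\,i_k\ne j_E}\sqrt{\Lambda|E\cap I_k|}+37\sqrt\Lambda\,\min\{\sqrt{|E|},\bs\}.
\]
\end{lemma}
\begin{proof}
Fix an interval $D$ and an expert $j$, and let $\sigma=\min\{\sqrt{|D|},\bs\}$.
Apply Lemma~\ref{lem:blocks} to $x_t=\ell_{t,j}-\ell_{t,i_k}$ on each nonempty $D\cap I_k$ with $i_k\ne j$.
Call $(D,j)$ \emph{exposed} if the resulting blocks together satisfy $\sum_P\sqrt{|P|}\ge8\sigma$.
Say that a good start $\tau$ of a block $P$ is \emph{hit} if $\zeta_\tau\le\Lambda/(\sigma\sqrt{|P|})$.
The blocks and good starts do not depend on any coins.
So an exposed pair has no hit with probability at most
\[
\exp\Big(-\sum_P\frac{|P|}8\cdot\frac{\Lambda}{\sigma\sqrt{|P|}}\Big)\le e^{-\Lambda}.
\]
There are at most $NT^2$ pairs.
With probability at least $1-1/T$, therefore, every exposed pair has a hit. Assume this from now on.

We claim that if $(D,j)$ is exposed and $D$ is an initial part of an epoch, then $j$ is marked by the end of $D$.
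Suppose that it is not.
Let $\tau$ be a hit in a block $P\subseteq D\cap I_k$ with last round $b$, and put $i=i_k\ne j$.
Since $\sigma_\tau\le\sigma$, an audit with $m_\tau\ge|P|$ opens on round $\tau$.
Expert $j$ stays in its field, being unmarked.
Suppose that $i$ is removed on a round $t\le b$ because of an expert $i'$, and let $n=t-\tau+1$. Then
\[
L_{[\tau,t],i}-L_{[\tau,t],i'}>20\Lambda\sqrt n
\qquad\text{and}\qquad
L_{[\tau,t],j}-L_{[\tau,t],i'}\le2\sqrt{\Lambda n}\le\Lambda\sqrt n.
\]
Subtracting gives $x([\tau,t])<-19\Lambda\sqrt n$, contrary to (b).
So the audit observes both $i$ and $j$ through round $b$.
By (a) it then marks $j$, a contradiction.

Finally, let $D$ be $E$ without its last round.
If $D$ is nonempty, the claim shows that $(D,j_E)$ is not exposed.
Sum Eq.~\eqref{eq:blocks} over $k$.
The blocks contribute at most $36\sqrt\Lambda\,\sigma$, and the last round of $E$ contributes at most $1$.
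\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Condition on $\G$ and suppose that the event of Lemma~\ref{lem:auditor} holds.
The epochs contained in $I_k$, if any, form one interval that starts with an epoch.
By Lemma~\ref{lem:forecaster}, the expected regret to $i_k$ on that interval is at most $\sqrt{3\Lambda|I_k|}$.

Call the remaining epochs \emph{split}.
For a split epoch $E$, apply Lemma~\ref{lem:forecaster} to $(E,j_E)$ and add the bound of Lemma~\ref{lem:auditor}.
Since $\sqrt{|E|}\le\sum_k\sqrt{|E\cap I_k|}$, the expected regret to the competitor on $E$ is at most $(\sqrt3+41)\sum_k\sqrt{\Lambda|E\cap I_k|}$.
Each $I_k$ meets at most two split epochs.
The conditional expected regret is therefore at most
\[
\big(\sqrt3+\sqrt2(\sqrt3+41)\big)\sum_k\sqrt{\Lambda|I_k|}\le62.5\sum_k\sqrt{\Lambda|I_k|}.
\]
The complementary event adds at most $T\cdot(1/T)\le\sqrt\Lambda/2$.
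\end{proof}

\section{Proofs of Theorems~\ref{thm:labels} and~\ref{thm:fast}}\label{app:labels}

Throughout this appendix we assume Eq.~\eqref{eq:phase}.
Write $i(t)=i_s$ for $t\in J_s$, and $j(t)=j_E$ for $t\in E$.
Let $\F_t$ be generated by the losses and coins of the first $t$ rounds.
Then $\sigma_t$, $W_t$, $p_t$, $q_t$ and the gaps of round $t$ are $\F_{t-1}$-measurable, and
\begin{equation}\label{eq:moments}
\E[\hr_{t,i}\mid\F_{t-1}]=\E[r_{t,i}\mid\F_{t-1}]=e_t-\Delta_{t,i},\qquad\E[\hr_{t,i}^2\mid\F_{t-1}]\le1/q_{t,i}.
\end{equation}
Theorem~\ref{thm:regret} and Eq.~\eqref{eq:phase} give
\begin{equation}\label{eq:pseudo}
\bR=\E\sum_tr_{t,i(t)}+\E\sum_t\Delta_{t,i(t)}\le64\sqrt\Lambda\,H.
\end{equation}

Let $\mathcal E$ be the event that the conclusion of Lemma~\ref{lem:auditor} holds for $(J_s,i_s)_s$ and that
\begin{equation}\label{eq:conc}
\Big|L_{J,i}-L_{J,j}-\sum_{t\in J}(\Delta_{t,i}-\Delta_{t,j})\Big|\le\sqrt{2\Lambda|J|}\qquad\text{for all $i,j$ and all intervals $J$.}
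\end{equation}
Since $\ell_{t,i}-\ell_{t,j}\in[-1,1]$, the Azuma--Hoeffding inequality shows that each of these inequalities fails with probability at most $2e^{-\Lambda}$.
Thus $\Pr(\mathcal E)\ge1-2/T$.

We first control the epochs and their survivors. Define
\[
Y=\sum_t\frac1{\sigma_t},\qquad X=\sum_t(\ell_{t,j(t)}-\ell_{t,i(t)}),\qquad Z=\sum_t\Delta_{t,j(t)}.
\]
Each of these is at most $T$.

\begin{lemma}\label{lem:epochs}
On $\mathcal E$ there are at most $S$ epochs, each $J_s$ meets at most two of them, and
\begin{equation}\label{eq:survivor}
\max\Big\{X,\ Z-\sum_t\Delta_{t,i(t)}\Big\}\le6\sum_{(E,s):\,j_E\ne i_s}\sqrt{\Lambda|E\cap J_s|}+37\sqrt\Lambda\sum_E\min\{\sqrt{|E|},\bs\}.
\end{equation}
Consequently $\E Y=O(H)$ and $\E Z=O(\sqrt\Lambda\,H)$.
\end{lemma}
\begin{proof}
For $J\subseteq J_s$ and any $i$, Eqs.~\eqref{eq:phase} and~\eqref{eq:conc} give
$L_{J,i_s}-L_{J,i}\le(1+\sqrt{2\Lambda})\sqrt{|J|}\le2\sqrt{\Lambda|J|}$.
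So $i_s$ is never marked in an epoch contained in $J_s$.
Every epoch except the last must therefore straddle one of the $S-1$ boundaries of the partition.
This proves the first two claims.

Summing Lemma~\ref{lem:auditor} over the epochs bounds $X$, with $4$ in place of $6$.
Applying Eq.~\eqref{eq:conc} to each $E\cap J_s$ with $j_E\ne i_s$ then gives the bound involving $Z$.
Finally, $Y\le2\sum_E\sqrt{|E|}+T/\bs$, and on $\mathcal E$ we have
\[
\sum_E\sqrt{|E|}\le\sum_{E,s}\sqrt{|E\cap J_s|}\le\sqrt2\sum_s\sqrt{|J_s|}.
\]
The complement of $\mathcal E$ adds at most $2$ to each expectation.
\end{proof}

Next we analyze the forecaster's accounts.
Let $\A$ be a nonempty family of subsets of $[N]$, each of size at most two, that is closed under taking subsets.
For a level $\lambda\in[T^{-1/2},1]$, put $v_{t,i}=(z_{t,i}/\lambda)^\Lambda$.
Let $\mu_t$ be the distribution on $\A$ with $\mu_t(A)\propto\prod_{i\in A}v_{t,i}$, and let $\mu_{t,i}$ be the probability under $\mu_t$ that $i\in A$.

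\begin{lemma}\label{lem:drain}
For every such $\A$ and $\lambda$, we have $\E\sum_t\sum_i\mu_{t,i}\Delta_{t,i}\le2\bR+25\Lambda\,\E Y/\lambda$.
\end{lemma}
\begin{proof}
For $W\in\mathbb R^N$ and $\sigma>0$, define
\begin{align*}
\Psi(W,\sigma)&=\frac\sigma\Lambda\ln\sum_{A\in\A}\exp\Big(\frac\Lambda\sigma W(A)+\Lambda|A|\ln\frac e\lambda\Big)\\
&=\max_\nu\Big\{\E_{A\sim\nu}W(A)+\sigma\Big[\frac{\mathrm{Ent}(\nu)}\Lambda+\E_{A\sim\nu}|A|\ln\frac e\lambda\Big]\Big\}.
\end{align*}
The second line is the Gibbs variational formula, in which $\nu$ ranges over distributions on $\A$ and $\mathrm{Ent}$ is Shannon entropy.
It also defines $\Psi(W,0)=\max_AW(A)\ge0$.
Since $|\A|\le N^2$, the term in square brackets lies between $0$ and $3+\ln T\le\Lambda$.
So $\Psi$ is nondecreasing and $\Lambda$-Lipschitz in $\sigma$.

Let $d_t=\Psi(W_t+\hr_t,\sigma_t)-\Psi(W_t,\sigma_t)$.
Inside an epoch $E=[a,b]$ we have $W_{t+1}=W_t+\hr_t$, and $\sigma_t$ is nondecreasing. Hence
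\[
\sum_{t\in E}d_t\ge\Psi(W_b+\hr_b,0)-\Psi(W_a,0)-\Lambda\sigma_b.
\]
The next epoch starts from $W_{b+1}=[W_b+\hr_b]_+$, taken coordinatewise.
This leaves $\Psi(\cdot,0)$ unchanged, because $\A$ is closed under subsets.
Also $W_1=0$ and $\sigma_b\le\sqrt{|E|}\le\sum_{t\in E}1/\sigma_t$. Summing over the epochs gives
\begin{equation}\label{eq:tele}
\sum_{t=1}^Td_t\ge-\Lambda Y.
\end{equation}

For an upper bound on $d_t$, we first show that
\begin{equation}\label{eq:var}
\sum_i\mu_{t,i}/q_{t,i}\le6/\lambda.
\end{equation}
Experts with $z_{t,i}\ge\lambda/e$ have $q_{t,i}\ge\lambda/e$.
They contribute at most $2e/\lambda$, because $\sum_i\mu_{t,i}\le2$.
For the others we use $q_{t,i}\ge z_{t,i}$ and $\mu_{t,i}\le v_{t,i}$.
The latter holds because deleting $i$ maps the sets containing $i$ injectively into $\A$.
Each such expert contributes at most $(z_{t,i}/\lambda)^{\Lambda-1}/\lambda\le e^{1-\Lambda}/\lambda$.
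Since $2e+Ne^{1-\Lambda}\le6$, Eq.~\eqref{eq:var} follows.

Put $\eta=\Lambda/\sigma_t$, so that $d_t=\eta^{-1}\ln\E_{A\sim\mu_t}\exp(\eta\,\hr_t(A))$.
If $\eta\le1$, then $q_{t,i}\ge\eta$ and $|\eta\,\hr_t(A)|\le2$.
Using $e^x\le1+x+2x^2$ for $|x|\le2$ and $\hr_t(A)^2\le2\sum_{i\in A}\hr_{t,i}^2$, we obtain
\[
d_t\le\sum_i\mu_{t,i}\hr_{t,i}+4\eta\sum_i\mu_{t,i}\hr_{t,i}^2.
\]
If $\eta>1$, then all $q_{t,i}=1$ and $|\hr_t(A)|\le2$, so $d_t\le2\le\sum_i\mu_{t,i}\hr_{t,i}+4\eta$.
In both cases Eqs.~\eqref{eq:moments} and~\eqref{eq:var} give
\[
\E[d_t\mid\F_{t-1}]\le2e_t-\sum_i\mu_{t,i}\Delta_{t,i}+\frac{24\Lambda}{\lambda\sigma_t}.
\]
Sum over $t$, take expectations and compare with Eq.~\eqref{eq:tele}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
We bound the observations of the two parts separately.

\emph{The forecaster.}
Since $T^{-1/2}\le1/\sigma_t$,
\begin{equation}\label{eq:layers}
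q_{t,i}\le\frac{2\Lambda}{\sigma_t}+\int_{T^{-1/2}}^1\1\{z_{t,i}\ge\lambda\}\,d\lambda.
\end{equation}
For a single expert $i$, take $\A=\{\emptyset,\{i\}\}$.
Then $z_{t,i}\ge\lambda$ implies $\mu_{t,i}\ge1/2$.
By Lemmas~\ref{lem:epochs} and~\ref{lem:drain} and Eq.~\eqref{eq:pseudo},
\begin{equation}\label{eq:fcost}
\E\sum_t\Delta_{t,i}\,q_{t,i}\le2\Lambda\,\E Y+\int_{T^{-1/2}}^1\Big(4\bR+\frac{50\Lambda\,\E Y}\lambda\Big)d\lambda=O(\Lambda^2H).
\end{equation}

For labels, let $\A$ consist of all sets of size at most two.
The forecaster queries with probability equal to the second largest $q_{t,i}$.
This probability satisfies Eq.~\eqref{eq:layers} with the indicator of the event that two experts have $z_{t,i}\ge\lambda$.
Suppose that this event occurs, and let $j$ be an expert with $\Delta_{t,j}=0$.
Some $i\ne j$ has $v_{t,i}\ge1$, so the probability under $\mu_t$ that $A\subseteq\{j\}$ is at most
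\[
\frac{1+v_{t,j}}{(1+v_{t,j})(1+v_{t,i})}\le\frac12.
\]
Every expert other than $j$ has gap at least $\Delta_t$, and thus $\sum_{i'}\mu_{t,i'}\Delta_{t,i'}\ge\Delta_t/2$.
The calculation in Eq.~\eqref{eq:fcost} now gives $\E\sum_t\Delta_t\1\{|F_t|\ge2\}=O(\Lambda^2H)$.

\emph{The auditor.}
Work on $\mathcal E$.
Suppose that the audit opened on round $\tau\in E$ observes expert $i$ on the interval $J=[\tau,\tau+n-1]$, where $n\le m_\tau$.
Expert $i$ was not removed after $n-1$ rounds, and $j_E$ was in the field.
So $L_{J,i}-L_{J,j_E}\le20\Lambda\sqrt{n-1}+1$, and Eq.~\eqref{eq:conc} gives
\[
\sum_{t\in J}\Delta_{t,i}\le\sum_{t\in J}\Delta_{t,j(t)}+21\Lambda\sqrt{m_\tau}.
\]
If $J$ is the whole duration of the audit, then some $i\ne j_E$ is observed throughout $J$.
Since $\Delta_t\le\Delta_{t,i}+\Delta_{t,j_E}$, we also have
\[
\sum_{t\in J}\Delta_t\le2\sum_{t\in J}\Delta_{t,j(t)}+21\Lambda\sqrt{m_\tau}.
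\]
A finite family of intervals has a subfamily with the same union that covers no point more than twice; any minimal subcover will do.
Summing over such a subfamily, the auditor's contribution to either quantity in the theorem is at most $4Z+21\Lambda\sum_\tau\sqrt{m_\tau}$.
Moreover,
\[
\E[\sqrt{m_\tau}\mid\F_{\tau-1}]\le\frac{\sqrt T}T+\int_{1/T}^1\frac{\Lambda}{\sigma_\tau\zeta}\,d\zeta\le\frac{\Lambda^2}{\sigma_\tau}.
\]
The complement of $\mathcal E$ adds at most $2$.
So the expected contribution is at most $4\,\E Z+21\Lambda^3\,\E Y+2=O(\Lambda^3H)$.
\end{proof}

The next proof uses the self-bounding argument of \citet{GSE14} and \citet{LS15} twice, first for the survivors and then for the forecaster.

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
On an $(S,\Delta)$-stream we have $\Delta_{t,i(t)}=0$ and $\Delta_t\ge\Delta$.
So the label bound follows from Theorem~\ref{thm:labels}.

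At most $Z/\Delta$ rounds have $j(t)\ne i(t)$.
On $\mathcal E$, at most $2S$ of the sets $E\cap J_s$ are nonempty.
Eq.~\eqref{eq:survivor} and the Cauchy--Schwarz inequality therefore give
\[
\max\{X,Z\}\le\sqrt{72\Lambda SZ/\Delta}+37\sqrt\Lambda\,S\bs.
\]
It follows that $X,Z\le72\Lambda S/\Delta+74\sqrt\Lambda\,S\bs$ on $\mathcal E$.
Let $B$ be this bound plus $2$.
Then $\E X\le B$ and $\E Z\le B$, and the expected number of epochs is at most $S+2$.

On every round,
\[
|r_{t,j(t)}|\le1-p_{t,j(t)}\le1-p_{t,i(t)}+\1\{j(t)\ne i(t)\}\le\frac{e_t+\Delta_{t,j(t)}}\Delta.
\]
Apply Lemma~\ref{lem:forecaster} to each pair $(E,j_E)$.
Then use the Cauchy--Schwarz inequality, first over the epochs and then for the expectation. This gives
\[
\bR=\E\sum_tr_{t,j(t)}+\E X\le\sqrt{\frac{3\Lambda(S+2)(\bR+B)}\Delta}+B.
\]
Since $3\Lambda(S+2)/\Delta\le B$, we conclude that $\bR=O(B)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:limits}}\label{app:lower}

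The first proof hides short changes at random places, as in the bandit lower bound of \citet{GM11}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $S'=\lfloor(S-1)/2\rfloor\in[S/4,S/2]$ and $b=\lceil5\rho/(S'\Delta)\rceil$.
The assumptions give $b\le21\rho/(S\Delta)\le T/S'$.
So $h=\lfloor T/(S'b)\rfloor$ is positive and $S'h\ge T/(2b)$.
Divide the first $S'hb$ rounds into $S'$ periods, each made of $h$ slots of length $b$.

All losses are independent Bernoulli variables, given their means.
By default, expert $1$ has mean $1/2$ and all others have mean $1/2+\Delta$.
A \emph{change} $c$ consists of a slot and an expert $i\ne1$, and it lowers the mean of $i$ to $1/2-\Delta$ during that slot.
There are $n=h(N-1)$ possible changes in each period.
Independently for each period, make no change with probability $1/2$, and otherwise make one uniformly random change.
Every outcome is an $(S,\Delta)$-stream.

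Fix a period and one of its changes $c$.
Let $\E_0$ denote expectation given that the period has no change, and $\E_c$ expectation given that it has change $c$.
Let $G_c\in[0,b]$ be the total weight that the player puts on the expert of $c$ during the slot of $c$.
Let $o_c$ be the expected number, under $\E_0$, of evaluations of that expert during that slot.

Consider the joint law of the changes in the other periods, the player's coins, and its observations up to the end of the slot.
By the chain rule, the relative entropy between the two versions of this law is
\[
o_c\cdot2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2o_c.
\]
Pinsker's inequality gives $\E_cG_c-\E_0G_c\le b\sqrt{8\Delta^2o_c}$.
The pseudo-regret during the period is therefore at least
\[
\frac\Delta2\sum_c\E_0G_c+\frac\Delta{2n}\sum_c\E_c[b-G_c]\ge\frac{\Delta b}{2n}\sum_c\Big(1-\sqrt{8\Delta^2o_c}\Big).
\]
Let $\bar o$ be the average of $o_c$ over all $S'n$ changes. Summing over the periods and using concavity,
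\[
\frac{S'\Delta b}2\Big(1-\sqrt{8\Delta^2\bar o}\Big)\le\rho\le\frac{S'\Delta b}5.
\]
Hence $\bar o\ge1/(32\Delta^2)$.
Each period is unchanged with probability $1/2$, so on average over the streams
\[
\E M\ge\frac{S'n\bar o}2\ge\frac{(N-1)T}{128\,b\Delta^2}\ge\frac{(N-1)ST}{2688\,\rho\Delta}.
\]
Some stream attains this bound, and $Q\ge M/N$ gives the bound on labels.
If $S=3$ there is a single period.
Then $\E_0$ refers to an i.i.d.\ stream, and $\E_0M\ge n\bar o$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
Write $\E_0$ for expectation on the stream in the statement.

For the first part, fix an interval $I$ of length $b=\lceil36\alpha^2\rceil$ and let $G=\sum_{t\in I}p_{t,2}$.
Let $\E_1$ refer to the stream modified so that $y_t=1$ throughout $I$.
The guarantees for experts $1$ and $2$ give $\E_0G\le2\alpha\sqrt b$ and $\E_1[b-G]\le\alpha\sqrt b$.
Couple the two runs by using the same coins and the same losses before $I$.
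The event $F$ that no query is made during $I$ is then the same in both runs, and on $F$ the predictions during $I$ agree. So
\[
b\Pr(F)=\E_0[G\,\1_F]+\E_1[(b-G)\1_F]\le3\alpha\sqrt b,
\]
and $\Pr(F)\le1/2$. Sum over $\lfloor T/b\rfloor$ disjoint intervals.

For the second part, the adversary draws $y$ from Bernoulli$(1/4)$ and plays $(y,1-y)$ up to and including the player's next query.
It then draws a fresh $y$ and repeats.
Each query reveals a new independent Bernoulli$(1/4)$ variable.
So the player's view, and in particular $Q$, has the same law as on the i.i.d.\ stream.
The current $y$ is independent of $p_t$, so the player's expected total loss is at least $T/4$.
On the other hand, the losses are constant on each of at most $Q+1$ intervals.
Hence, whenever $Q<K$, some competitor with at most $K$ intervals has zero loss.
Take $K=\lfloor T/(64\alpha^2)\rfloor$, which we may assume is positive. By Markov's inequality,
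\[
\frac T4-\frac{T\,\E_0Q}K\le\E R_{K\text{-Shift}}\le\alpha\sqrt{KT}\le\frac T8.
\]
Therefore $\E_0Q\ge K/8$.
\end{proof}

\end{document}
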